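# A Sharp Minimax Rate for Smooth Treatment Effects under Treatment Switching in Open-Label Trials without the No-Interaction Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients in a randomized trial often leave their assigned treatment, and in an open-label trial the assignment may also affect the outcome directly. Ying (2022) separates the two effects in a structural cumulative survival model by assuming that assignment and unmeasured prognosis do not interact in determining treatment. We find what can be achieved when this assumption is replaced by regularity in time. The treatment effect and the direct effect on the hazard are Hölder smooth of orders $\alpha,\gamma\ge1$, and the confounding part of the hazard has bounded variation. We also assume a uniformly relevant instrument, bounded hazards, independent censoring and a bounded number of switches per patient. When switching is spread evenly over $M$ equally spaced visits, we determine the minimax error for the cumulative treatment effect, up to constants, for every $M$ and sample size $n$. The best $M$ gives the rate $n^{-\alpha\gamma/(2\alpha\gamma+\alpha+\gamma+1)}$. Under these conditions no switching mechanism, in discrete or continuous time, permits a faster rate, even if it is known. An example shows that consistency is lost when the variation bound is relaxed to a multiple of $\log M$.

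## 1 Introduction

Randomization makes the arms of a clinical trial comparable on the day of assignment. It does not keep patients on their assigned treatment, and those who switch often do so for reasons related to their prognosis. Adjustments such as inverse probability weighting (Robins and Finkelstein 2000) need these reasons to be measured.

Instrumental variable (IV) methods avoid this need by using the assignment as an instrument. They have been developed for structural failure time models (Robins and Tsiatis 1991) and for structural cumulative survival models, or SCSMs (Martinussen et al. 2017; Ying and Tchetgen Tchetgen 2023; Michiels et al. 2025; Li et al. 2026). These IV methods impose the exclusion restriction, which is doubtful without blinding. Ying (2022) therefore added a direct effect $B_Z(t)$ of the assignment to the treatment effect $B_D(t)$. To separate them, he adapted the no-interaction assumption of Tchetgen Tchetgen et al. (2021) and stated a root-$n$ limit theorem. That assumption is demanding here. In a 1:1 trial where patients start on their assigned treatment and switch at most once, it says that the switching time is independent of the untreated event time (Section 2).

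In this paper, we ask how far the analysis can go without it. We use another feature of Ying's setting: treatment changes at visits, while events occur in continuous time. The treated fraction jumps at each visit, and a smooth direct effect does not. Under the assumptions of Section 2, which include smooth effects and confounding of bounded variation, we prove three results.

1. When switching is spread evenly over $M$ equally spaced visits, we find the minimax rate for all $(n,M)$. Uniformly consistent estimation is possible exactly when $M\to\infty$ and $M/\sqrt n\to0$. Switching may be confounded, one-directional, or equally frequent in the two arms.
2. The best rate over all mechanisms with a relevant instrument and a bounded number of switches is $n^{-\alpha\gamma/(2\alpha\gamma+\alpha+\gamma+1)}$, where $\alpha,\gamma\ge1$ are the smoothness orders of the two effects. Equally spaced visits attain it.
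3. If the confounding may have variation of order $\log M$, two models with the same observed law can have cumulative effects a constant apart.

Identification from a jump is the idea of the fuzzy regression discontinuity design (Hahn et al. 2001). Van den Berg et al. (2020) applied discontinuity methods to hazards, and Porter (2003) studied the optimal rate at one threshold. Angrist and Lavy (1999) and Guo et al. (2022) use a first stage that is less regular than the direct effect. The latter paper treats a constant effect and a direct effect approximated by specified basis functions.

The closest rate result that we know is due to Bertanha (2020). He integrates a smooth effect over many sharp thresholds at the root-$n$ rate, and we borrow his plan of estimating jumps locally and then integrating. Our problem differs in two ways. The jumps share a bounded total, so adding visits weakens each of them. Also, an error in the past effect distorts every later risk set. The first difference produces the new exponent, and the second produces the example in item 3.

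Section 2 gives the model and assumptions. Section 3 constructs the estimator, Section 4 states the lower bounds, and Section 5 discusses trial design. All theorems are proved in the appendix.

## 2 Preliminaries

Follow-up is scaled to $[0,1]$. Define

- $Z$, the assignment, with $\mathbb P(Z=1)=1/2$, and $\sigma=2Z-1$;
- $\bar D=\{D(t):0\le t\le1\}$, the right-continuous binary treatment path that a patient would follow while event-free;
- $T$, the event time, and $T^0=T(\bar d=\bar 0,z=0)$, the potential event time under control assignment and no treatment;
- $C$, the censoring time, $X=\min(T,C,1)$, and $Y(t)=\mathbb 1(X\ge t)$.

We observe $n\ge2$ independent copies of $Z$, $X$, the event indicator, and $D$ on $[0,X]$. The SCSM is
$$
\mathbb P(T>t\mid Z,\bar D)=\mathbb P(T^0>t\mid Z,\bar D)\exp\Big\{-\int_0^tD\,dB_D-ZB_Z(t)\Big\},\qquad t\le1, \tag{1}
$$
where $B_D(t)=\int_0^t\beta_D$ and $B_Z(t)=\int_0^t\beta_Z$. This is the form of the model used in the simulation design of Ying (2022). It holds whenever an unmeasured baseline variable accounts for the confounding and both effects add to the hazard given that variable.

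For $p\ge1$ and $\ell=\lceil p\rceil-1$, let $\|f\|_{C^p}$ be $\max_{j\le\ell}\|f^{(j)}\|_\infty$ plus the $(p-\ell)$-Hölder constant of $f^{(\ell)}$. Let $\mathcal V(f)$ be the total variation on $[0,1]$. Fix $\alpha,\gamma\ge1$ and put
$$
s=\min(\alpha,\gamma),\qquad \bar s=\max(\alpha,\gamma).
$$
Fix also $0<\kappa\le1/5$ and $L\ge40\bar s$. These numerical limits only ensure that the model contains our examples. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\alpha,\gamma,\kappa,L)$.

**Assumption 1 (IV relevance).** *The path $\bar D$ has at most $L$ jumps, and for all $t$,*
$$
\rho(t):=\mathbb E\{D(t)\mid Z=1,T^0\ge t\}-\mathbb E\{D(t)\mid Z=0,T^0\ge t\}\ge\kappa .
$$

**Assumption 2 (IV independence).** $Z\perp T^0$.

**Assumption 3 (Independent censoring).** *$C\perp(T,Z,\bar D)$, and $C$ has a hazard bounded by $L$ on $[0,1]$.*

Ying (2022) further assumes that $\mathbb E\{D(t)\mid Z,T^0\}$ is additive in $Z$ and $T^0$. Suppose that patients start on their assigned treatment and switch at most once, at time $W\in(0,1]\cup\{\infty\}$. By Assumption 2,
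$$
\mathbb E\{D(t)\mid Z=1,T^0\}-\mathbb E\{D(t)\mid Z=0,T^0\}=1-2\,\mathbb P(W\le t\mid T^0).
$$
Additivity is therefore equivalent to $W\perp T^0$. If only one arm can switch, it rules out confounding altogether. We replace it with the next two assumptions.

**Assumption 4 (Smooth effects).** $\|\beta_D\|_{C^\alpha}\le L$ *and* $\|\beta_Z\|_{C^\gamma}\le L$.

**Assumption 5 (Confounding of bounded variation).** *On $[0,1]$, the hazard of $T^0$ given $(Z,\bar D)$ is $\lambda_0(t)+\nu(t;Z,\bar D)$, where $|\lambda_0|\le L$, $|\nu|\le L$ and $\mathbb E\,\mathcal V(\nu)\le L$.*

The common hazard $\lambda_0$ need not be smooth. The confounding term $\nu$ may depend on the arm and the whole treatment path, and it may jump at visits. For a bounded additive frailty $U$, the function $\nu(t)=\mathbb E(U\mid Z,\bar D,T^0\ge t)$ is monotone, so its variation is bounded however $U$ affects switching.

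Let $\mathcal P$ be the set of models satisfying (1) and Assumptions 1–5. For $M\ge2$, write $t_m=m/M$ and $\Delta f(t)=f(t)-f(t-)$.

**Assumption 6 (Scheduled switching).** *The path $\bar D$ jumps only at $t_1,\dots,t_{M-1}$. At each of these visits, $\mathbb P\{\Delta D(t_m)\ne0\}\le L/M$ and $|\Delta\rho(t_m)|\ge\kappa/M$.*

In the single-switch setting above, this holds with suitable constants whenever every visit has a switching probability of order $1/M$. Let $\mathcal P_M$ be the set of models in $\mathcal P$ that satisfy Assumption 6.

## 3 Estimation

Let $\Theta$ be the set of pairs $B=(B_D,B_Z)$ allowed by Assumption 4, and let $B^\circ$ be the true pair. Define
$$
w(t;B)=\exp\Big\{\int_0^tD\,dB_D+ZB_Z(t)\Big\},\qquad \mu(t;B)=\mathbb E\{\sigma Y(t)w(t;B)\}.
$$
Model (1) and Assumptions 2 and 3 give $\mu(\cdot\,;B^\circ)=0$. This is one equation for two unknown functions. At a visit, however, its left and right derivatives give two different equations.

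Choose a polynomial $K$ with $\int_0^1K(v)v^j\,dv=\mathbb 1(j=1)$ for $0\le j\le\lceil s\rceil$. We estimate one-sided derivatives by
$$
J_m^\pm f=\pm\frac1h\int_0^1K(v)f(t_m\pm hv)\,dv,\qquad h=\tfrac12\min\big\{M^{-1},(nM)^{-1/(2s+1)}\big\}.
$$
Set
$$
\mathbf J_mf=\begin{pmatrix}M(J_m^+-J_m^-)f\\ J_m^-f\end{pmatrix},\qquad
\mathbb M_m(B)=\mathbb E\left[\sigma Y(t_m)w(t_m;B)\begin{pmatrix}M\Delta D(t_m)&0\\ D(t_m-)&Z\end{pmatrix}\right].
$$
At the true pair,
$$
\mathbb M_m(B^\circ)=\tfrac12\,\mathbb P(C\ge t_m)\,\mathbb P(T^0\ge t_m)\begin{pmatrix}M\Delta\rho(t_m)&0\\ \rho(t_m-)&1\end{pmatrix}.
$$
Both diagonal entries are at least $\kappa_0=\kappa e^{-3L}/2$ in absolute value. With $\iota(q)=q/\max(q^2,\kappa_0^2)$, we define a regularized inverse by
$$
\begin{pmatrix}q&0\\x&y\end{pmatrix}^{\sharp}=\begin{pmatrix}\iota(q)&0\\-x\,\iota(q)\iota(y)&\iota(y)\end{pmatrix}.
$$
It equals the ordinary inverse at $\mathbb M_m(B^\circ)$.

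Split the sample into two halves. Let $\hat{\mathbb M}_m$ be the empirical version of $\mathbb M_m$ in the first half, and let $\hat\mu$ be that of $\mu$ in the second. Our estimator $\hat B$ is a measurable minimizer over $\Theta$ of
$$
\mathcal C(B)=M\|\hat\mu(\cdot\,;B)\|_\infty+\max_{k<M}\Big|\frac1M\sum_{m=1}^k\hat{\mathbb M}_m(B)^\sharp\,\mathbf J_m\hat\mu(\cdot\,;B)\Big|.
$$
One exists because $\Theta$ is compact and $\mathcal C$ is continuous in the supremum norm.

**Theorem 1.** *Under model (1) and Assumptions 1–6, for all $n,M\ge2$,*
$$
\mathbb E\sup_{t\le1}|\hat B(t)-B^\circ(t)|\lesssim r_{n,M}:=\min\Big\{1,\;M^{-\bar s}+M(nM)^{-s/(2s+1)}+Mn^{-1/2}\Big\}.
$$

The first term is the cost of interpolating between visits, and the smoother effect governs it. The second is the cost of measuring the jumps, and the rougher effect governs it. The third dominates when visits are so dense that $\rho$ is hard to distinguish from a smooth curve.

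## 4 Lower Bounds

For a set of models $\mathcal Q$, define
$$
\mathcal R_n(\mathcal Q)=\inf_{\tilde B}\sup_{P\in\mathcal Q}\mathbb E_P|\tilde B-B_D(1)|,
$$
where the infimum is over all estimators. Every lower bound below remains true if $C=\infty$ and the whole path $\bar D$ is observed.

**Theorem 2.** *For all $n,M\ge2$, we have $\mathcal R_n(\mathcal P_M)\asymp r_{n,M}$. In particular, $\mathcal R_n(\mathcal P_{M_n})\to0$ if and only if $M_n\to\infty$ and $M_n/\sqrt n\to0$.*

One might hope to do better with irregular visits, several time scales, or a singular continuous switching law. The next theorem excludes all of these.

Call a law $\Pi$ of $(Z,\bar D)$ an *admissible mechanism* if $\mathbb P(Z=1)=1/2$, paths have at most $L$ jumps, and
$$
\mathbb E\{D(t)\mid Z=1\}-\mathbb E\{D(t)\mid Z=0\}\ge2\kappa\quad\text{for all }t.
$$
Let $\mathcal P(\Pi)$ be the set of models in $\mathcal P$ with mechanism $\Pi$. An estimator for this class may use $\Pi$.

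One admissible mechanism is $\Pi_M$, in which arm 1 is always treated and arm 0 has $D(t)=\mathbb 1(t\ge W)$. Here $\mathbb P(W=t_m\mid Z=0)=1/(2M)$ for $1\le m<M$, and $W=\infty$ otherwise.

**Theorem 3.** *For every $n\ge2$ and every admissible mechanism $\Pi$, which may depend on $n$,*
$$
\mathcal R_n\{\mathcal P(\Pi)\}\gtrsim n^{-\alpha\gamma/(2\alpha\gamma+\alpha+\gamma+1)}.
$$
*The reverse inequality holds, up to a constant, for $\Pi=\Pi_M$ with $M=\lceil n^{s/(2\alpha\gamma+\alpha+\gamma+1)}\rceil$.*

The variation bound in Assumption 5 has little slack.

**Theorem 4.** *There is a constant $L'$ with the following property. For every $M\ge2$ there are two models with mechanism $\Pi_M$ and the same observed law whose values of $B_D(1)$ differ by $\gtrsim1$. Both satisfy (1) and Assumptions 1–6, except that $\mathbb E\,\mathcal V(\nu)\le L$ is replaced by $\mathbb E\,\mathcal V(\nu)\le L'\log M$.*

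## 5 Implications for Trial Design

The table evaluates Theorem 3 in four cases.

| $(\alpha,\gamma)$ | Order of the best number of visits | Best rate |
|---|---|---|
| $(1,1)$ | $n^{1/5}$ | $n^{-1/5}$ |
| $(1,2)$ or $(2,1)$ | $n^{1/8}$ | $n^{-1/4}$ |
| $(2,2)$ | $n^{2/13}$ | $n^{-4/13}$ |
| $(3,3)$ | $n^{3/25}$ | $n^{-9/25}$ |

The rate is symmetric in the two effects, although only $B_D$ is the target. It is always slower than $n^{-1/2}$. As $\alpha\to\infty$, its exponent tends to the one-threshold value $\gamma/(2\gamma+1)$.

Our assumptions and those of Ying (2022) are not nested. For example, Assumption 4 fails if knowledge of the assignment changes other care abruptly at visits. The estimator needs $(\alpha,\gamma,\kappa,L)$, and we give neither a limit distribution nor a numerical study. In the OPTIONS trial analyzed by Ying, only 17 of 357 participants switched before the safety outcome. Our results do not suggest that useful precision is available at that size.

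## References

Angrist, J. D. and Lavy, V. (1999). Using Maimonides' rule to estimate the effect of class size on scholastic achievement. *Quarterly Journal of Economics* 114, 533–575.

Bertanha, M. (2020). Regression discontinuity design with many thresholds. *Journal of Econometrics* 218, 216–241.

Guo, Z., Zheng, M. and Bühlmann, P. (2022). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69, 201–209.

Li, Y., Deng, Y. and Zhang, B. (2026). Cause-specific structural nested cumulative survival time models for competing risks, with application to the Antibody Mediated Prevention trials. arXiv:2611.11008.

Martinussen, T., Vansteelandt, S., Tchetgen Tchetgen, E. J. and Zucker, D. M. (2017). Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models. *Biometrics* 73, 1140–1149.

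Michiels, H., Vandebosch, A. and Vansteelandt, S. (2025). Adjusting for time-varying treatment switches in randomized clinical trials: the danger of extrapolation and how to address it. *Statistics in Biopharmaceutical Research* 17, 54–66.

Porter, J. (2003). Estimation in the regression discontinuity model. Manuscript.

Robins, J. M. and Finkelstein, D. M. (2000). Correcting for noncompliance and dependent censoring in an AIDS clinical trial with inverse probability of censoring weighted (IPCW) log-rank tests. *Biometrics* 56, 779–788.

Robins, J. M. and Tsiatis, A. A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. *Communications in Statistics – Theory and Methods* 20, 2609–2631.

Tchetgen Tchetgen, E. J., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statistical Science* 36, 443–464.

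Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van den Berg, G. J., Bozio, A. and Costa Dias, M. (2020). Policy discontinuity and duration outcomes. *Quantitative Economics* 11, 871–916.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Ying, A. (2022). A robust instrumental variable method accounting for treatment switching in open-label randomized controlled trials. arXiv:2204.13219.

Ying, A. and Tchetgen Tchetgen, E. J. (2023). Structural cumulative survival models for estimation of treatment effects accounting for treatment switching in randomized experiments. *Biometrics* 79, 1597–1609.

## Appendix A Identification

Fix a model in $\mathcal P_M$ and a candidate $B\in\Theta$. Write $\delta=B-B^\circ$, $b=\delta'$ and $\mu=\mu(\cdot\,;B)$. For any function $f$, let $\|f\|_t=\sup_{v\le t}|f(v)|$. Define
$$
H(t)=\mathbb P(C\ge t)e^{-\int_0^t\lambda_0},\qquad V(t)=e^{-\int_0^t\nu},\qquad A(t)=\int_0^tD\,d\delta_D+Z\delta_Z(t).
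$$
The functions $H$ and $V$ are uniformly Lipschitz and bounded away from $0$ and $\infty$. Since $D$ has at most $L$ jumps, $|A(t)|\lesssim\|\delta\|_t\lesssim1$.

Model (1) and Assumption 3 give $\mathbb E\{Y(t)w(t;B)\mid Z,\bar D\}=H(t)V(t)e^{A(t)}$. Assumption 2 gives $\mathbb E\{\sigma V(t)\}=0$. Hence
$$
\mu=HQ,\qquad Q(t)=\mathbb E\big[\sigma V(t)\{e^{A(t)}-1\}\big],\qquad \|Q\|_\infty\lesssim\|\mu\|_\infty. \tag{2}
$$

The first lemma says that either effect determines the other.

**Lemma 1.** *For $j\in\{D,Z\}$ and all $t$, we have $\|\delta\|_t\lesssim\|\mu\|_\infty+\|\delta_j\|_t$.*

*Proof.* Differentiate $Q$ and use the boundedness of $b$ and $\nu$. Almost everywhere,
$$
Q'=x_Db_D+x_Zb_Z+O(\|\delta\|_t),\qquad x_Z=\mathbb E(ZV),\quad x_D=\mathbb E(\sigma VD)=\rho x_Z .
$$
Both $x_D$ and $x_Z$ are bounded away from zero. Both have bounded variation, because $V$ is Lipschitz and $D$ has at most $L$ jumps.

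Let $i$ be the index other than $j$. Divide by $x_i$, integrate, and integrate the terms in $Q'$ and $b_j$ by parts. This gives
$$
|\delta_i(t)|\lesssim\|Q\|_\infty+\|\delta_j\|_t+\int_0^t\|\delta\|_v\,dv .
$$
Gronwall's inequality and (2) finish the proof. ∎

Let $o_m$ be the oscillation of $\nu$ on $[t_m-h,t_m+h]$, and let $g_m=M^{-1}+\mathbb E\,o_m$. These intervals have disjoint interiors, so
$$
\sum_{m<M}g_m\le1+L. \tag{3}
$$

**Lemma 2.** *For $1\le m<M$,*
$$
|\mathbf J_m\mu-\mathbb M_m(B)b(t_m)|\lesssim M\big\{h^s+g_m\|\delta\|_{t_{m+1}}+\|\mu\|_\infty\big\}.
$$

*Proof.* We use two properties of $J_m^\pm$. First, $|J_m^\pm f|\lesssim h^{-1}\sup_{|t-t_m|\le h}|f(t)|$. Second, suppose that $f'$ has bounded $C^s$ norm on the relevant side of $t_m$. Then Taylor's theorem gives $J_m^\pm f=f'(t_m\pm)+O(h^s)$.

Since $H$ is Lipschitz, the first property and (2) give
$$
J_m^\pm\mu=H(t_m)J_m^\pm Q+O(\|\mu\|_\infty).
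$$
For $|t-t_m|\le h$,
$$
V(t)=V(t_m)\{1-\nu(t_m)(t-t_m)\}+O\{h(h+o_m)\}.
$$
In $Q$, the remainder is multiplied by $e^{A}-1=O(\|\delta\|_{t_{m+1}})$. It therefore contributes $O(g_m\|\delta\|_{t_{m+1}})$ to $J_m^\pm Q$.

On each side of $t_m$ the treatment is constant, so $A'=Db_D+Zb_Z$ has bounded $C^s$ norm there. The second property thus applies to the product of $e^A-1$ and the linear part of $V$. We obtain
$$
\begin{aligned}
J_m^\pm\mu={}&\mathbb E\big[\sigma Y(t_m)w(t_m;B)\{D(t_m\pm)b_D(t_m)+Zb_Z(t_m)\}\big]-\theta_m\\
&+O\big(h^s+g_m\|\delta\|_{t_{m+1}}+\|\mu\|_\infty\big),
\end{aligned}
$$
where $\theta_m=H(t_m)\mathbb E[\sigma V(t_m)\nu(t_m)\{e^{A(t_m)}-1\}]$ is the same on both sides. This term cancels in the first coordinate of $\mathbf J_m\mu$. In the second coordinate, $|\theta_m|\lesssim\|\delta\|_{t_m}\le Mg_m\|\delta\|_{t_{m+1}}$. ∎

## Appendix B Proofs

We first record two standard estimates.

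**Lemma 3.** *Let $\|f\|_{C^{\bar s}}\lesssim1$, $F(t)=\int_0^tf$ and $M>\bar s$. For $0\le k<M$,*
$$
\Big|F(t_k)-\frac1M\sum_{m=1}^kf(t_m)\Big|\lesssim\frac{\|f\|_\infty}M+M^{-\bar s}\lesssim M^{-1/\bar s}\|F\|_\infty+M^{-\bar s}.
$$

*Proof.* Let $\ell=\lceil\bar s\rceil-1$. Choose $a_0,\dots,a_\ell$ with $\int_{-1}^0p=\sum_ia_ip(i)$ for all polynomials $p$ of degree at most $\ell$. Then $\sum_ia_i=1$. For $m\le M-\ell$, Taylor's theorem gives
$$
\int_{t_{m-1}}^{t_m}f=\frac1M\sum_ia_if(t_{m+i})+O(M^{-\bar s-1}).
$$
Sum over $m\le\min(k,M-\ell)$. At most $\ell$ cells are omitted, and each shifted sum differs from $\sum_{m\le k}f(t_m)$ in $O(1)$ terms. This proves the first inequality.

On any interval $I\subset[0,1]$ of length $x$, the function $f$ is within $O(x^{\bar s})$ of a polynomial $p$ of degree at most $\ell$. By equivalence of norms on such polynomials,
$$
x\sup_I|p|\lesssim\sup_{v\in I}\Big|\int_{\inf I}^vp\Big|\lesssim\|F\|_\infty+x^{\bar s+1}.
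$$
Hence $\|f\|_\infty\lesssim\|F\|_\infty/x+x^{\bar s}$. Take $x=M^{-1+1/\bar s}$. ∎

**Lemma 4.** *Let $\xi$ and $f_{B,t}$, for $(B,t)\in\Theta\times[0,1]$, be functions of $(Z,\bar D,X)$. Suppose that $|f_{B,t}|\lesssim1$ and $|f_{B,t}-f_{\tilde B,\tilde t}|\lesssim\|B-\tilde B\|_\infty+|t-\tilde t|$. If $\mathbb E_n$ is the mean over either half of the sample, then*
$$
\mathbb E\sup_{B,t,v}\big|(\mathbb E_n-\mathbb E)\{\xi f_{B,t}\mathbb 1(X\ge v)\}\big|\lesssim(\mathbb E\xi^2/n)^{1/2}.
$$
*The same holds with $\mathbb 1(X<v)$.*

*Proof.* The elements of $\Theta$ are uniformly Lipschitz, so its $\epsilon$-entropy in the supremum norm is $O(1/\epsilon)$. Under the probability measure proportional to $\xi^2\,d\mathbb P$, the indicators are covered by $O(\epsilon^{-2})$ brackets of $L^2$ size $\epsilon$. The whole class therefore has bracketing entropy $O(1/\epsilon)$ at radius $\epsilon(\mathbb E\xi^2)^{1/2}$, and it has envelope $O(|\xi|)$.

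Corollary 19.35 of van der Vaart (1998) bounds $\sqrt n$ times the expected supremum by a constant times $\int_0^{a}\{\log N_{[\,]}(x)\}^{1/2}dx$. Here $N_{[\,]}$ is the $L^2$ bracketing number and $a$ is the $L^2$ norm of the envelope. This integral is $O\{(\mathbb E\xi^2)^{1/2}\}$. ∎

### B.1 Proof of Theorem 1

The loss is bounded. We may therefore assume $M_0\le M\le\sqrt n$ for a large constant $M_0$, since otherwise $r_{n,M}\gtrsim1$. We control the design matrices in Step 1 and the remaining noise in Step 2. Step 3 bounds partial sums of the error, and Step 4 closes the recursion.

**Step 1.** Let $\Omega$ be the event that, at every visit, at most a fraction $2L/M$ of the first half of the sample has $\Delta D(t_m)\neq0$. Chebyshev's inequality and a union bound give
$$
\mathbb P(\Omega^c)\lesssim M^2/n\le Mn^{-1/2}.
$$
It therefore suffices to work on $\Omega$.

Put $\Gamma_m(B)=\hat{\mathbb M}_m(B)^\sharp$ and $d_m=|\hat{\mathbb M}_m(B^\circ)-\mathbb M_m(B^\circ)|$. By Assumption 6, $\mathbb E\,d_m\lesssim(M/n)^{1/2}$.

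We have $|w(t;B)-w(t;\tilde B)|\lesssim\|B-\tilde B\|_t$, and $\iota$ is bounded and Lipschitz. On $\Omega$, the maps $\Gamma_m$ and $\mathbb M_m$ are therefore bounded and Lipschitz for $\|\cdot\|_{t_m}$, uniformly in $m$. Since $\mathbb M_m(B^\circ)^\sharp=\mathbb M_m(B^\circ)^{-1}$,
$$
|\Gamma_m(B)\mathbb M_m(B)-I|\lesssim d_m+\|B-B^\circ\|_{t_m}. \tag{4}
$$

**Step 2.** Define
$$
R=M\sup_B\|(\hat\mu-\mu)(\cdot\,;B)\|_\infty+\sup_{B,k}\Big|\frac1M\sum_{m\le k}\Gamma_m(B)\mathbf J_m(\hat\mu-\mu)(\cdot\,;B)\Big|+\frac1M\sum_md_m .
$$
We claim that
$$
\mathbb E(R\mathbb 1_\Omega)\lesssim\{M/(nh)\}^{1/2}. \tag{5}
$$
The right side is at least $Mn^{-1/2}$, so Lemma 4 and Step 1 handle the first and third terms of $R$.

For the second term, condition on the first half of the sample. It suffices to bound $\sum_{m\le k}c_m(B)J_m^\pm(\hat\mu-\mu)$ for a fixed sign and uniformly bounded, uniformly Lipschitz coefficients $c_m$. Write
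$$
Y(t)w(t;B)=Y(t)w(t_m;B)+Y(t)\{w(t;B)-w(t_m;B)\}. \tag{6}
$$

Since $\int_0^1K=0$, the variable $J_m^\pm Y$ vanishes unless $X\in[t_m-h,t_m+h)$, and it is always $O(1/h)$. These windows are disjoint, and $X$ has a bounded density on them. Hence $\xi=\sum_mJ_m^\pm Y$ satisfies $\mathbb E\xi^2\lesssim M/h$.

Let $m(X)$ be the index of the window containing $X$, or $1$ if there is none. The first part of (6) contributes
$$
(\mathbb E_n-\mathbb E)\big\{\xi\,\sigma\,c_{m(X)}(B)\,w(t_{m(X)};B)\,\mathbb 1(X<t_k+h)\big\}.
$$
By Lemma 4, its expected supremum is $O[\{M/(nh)\}^{1/2}]$.

For the second part of (6), use
$$
w(t;B)-w(t_m;B)=\int_{t_m}^t\{D(v)B_D'(v)+ZB_Z'(v)\}w(v;B)\,dv .
$$
The derivatives of $B$ are bounded by $L$ and factor out of $\mathbb E_n-\mathbb E$. For fixed $(t,v)$, apply Lemma 4 with $\xi=\sigma Y(t)D(v)$ and with $\xi=\sigma Y(t)Z$. By Fubini's theorem, each visit contributes $O(h^{-1}\cdot h\cdot n^{-1/2})$ to the expected supremum. The total is $O(Mn^{-1/2})$, which proves (5).

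**Step 3.** Since $\mu(\cdot\,;B^\circ)=0$, we have $\mathcal C(\hat B)\le\mathcal C(B^\circ)\le R$. Use the notation of Appendix A with $B=\hat B$. Then
$$
M\|\mu\|_\infty\le2R,\qquad \max_k\Big|\frac1M\sum_{m\le k}\Gamma_m(\hat B)\mathbf J_m\mu\Big|\le2R .
$$
Lemma 2, inequality (4) and the boundedness of $b$ now give
$$
\Big|\frac1M\sum_{m\le k}b(t_m)\Big|\lesssim R+Mh^s+\sum_{m\le k}g_m\|\delta\|_{t_{m+1}},\qquad k<M. \tag{7}
$$

**Step 4.** Let $j$ index the smoother effect, so that $\|b_j\|_{C^{\bar s}}\le2L$. Put $\zeta=\|b_j\|_\infty/M+M^{-\bar s}$. For $k\le M$,
$$
\|\delta_j\|_{t_k}\le\max_{l\le(k-2)_+}|\delta_j(t_l)|+2\zeta .
$$
Combine this with Lemma 1, the first inequality of Lemma 3, and (7):
$$
\|\delta\|_{t_k}\lesssim R+Mh^s+\zeta+\sum_{m\le k-2}g_m\|\delta\|_{t_{m+1}}.
$$
Only times before $t_k$ appear in the sum. The discrete Gronwall inequality and (3) give $\|\delta\|_\infty\lesssim R+Mh^s+\zeta$.

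By Lemma 3, $\zeta\lesssim M^{-1/\bar s}\|\delta\|_\infty+M^{-\bar s}$. For large $M_0$ the first of these terms can be moved to the left, so
$$
\|\delta\|_\infty\lesssim R+Mh^s+M^{-\bar s}.
$$
The choice of $h$ gives $Mh^s+\{M/(nh)\}^{1/2}\lesssim M(nM)^{-s/(2s+1)}+Mn^{-1/2}$. Together with (5), this proves the theorem. ∎

### B.2 Proof of Theorem 2

We begin with a reduction that is also used for Theorem 3. Let $\Pi$ be admissible. For a continuous function $f$, define
$$
F_z(t)=\mathbb E\big(e^{\int_0^tDf}\mid Z=z\big),\qquad
\rho[f](t)=\sum_{z=0}^1(2z-1)\frac{\mathbb E\{D(t)e^{\int_0^tDf}\mid Z=z\}}{F_z(t)}.
$$
Then $|\rho[f]|\le1$, $\rho[0]\ge2\kappa$, and
$$
\log\{F_1(t)/F_0(t)\}=\int_0^tf\rho[f]. \tag{8}
$$
For an interval $I$, let $\Lambda(I)$ be its length plus the expected number of switches in it. This defines a measure on $(0,1]$ of mass at most $L+1$. The following lemma is proved in Appendix C.

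**Lemma 5.** *(a) We have $\|\rho[f]-\rho[\tilde f]\|_\infty\le\|f-\tilde f\|_\infty$. If $\|f\|_\infty\le1$ and $t<v$, then $|\rho[f](v)-\rho[f](t)|\lesssim\Lambda((t,v])$.*

*(b) There is a constant $\epsilon_0>0$ with the following property. Suppose that $\|b_D\|_{C^\alpha}\le\epsilon_0$ and $\|b_Z\|_{C^\gamma}\le\epsilon_0$, and that $u=b_Z+b_D\rho[b_D]$ satisfies $n\int_0^1u^2\le1$. Then*
$$
\mathcal R_n\{\mathcal P(\Pi)\}\ge\tfrac18\Big|\int_0^1b_D\Big|.
$$
*If $\Pi=\Pi_M$, the same bound holds for $\mathcal R_n(\mathcal P_M)$.*

From now on, $\epsilon>0$ is a sufficiently small constant. Let $\varphi_0\ge0$ be a nonzero smooth function supported in $[1/4,3/4]$. Let $\omega_h(t)=h^{-1}\omega(t/h)$ for a smooth probability density $\omega$ supported in $[-1,1]$; the bandwidth $h$ is chosen anew in each construction. We use the following elementary bound for $p\in\{s,\bar s\}$ and $0<x\le1$:
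$$
\|f^{(j)}\|_\infty\lesssim ax^{-j}\ \text{ for }1\le j\le\lceil p\rceil\quad\Longrightarrow\quad\|f\|_{C^p}\lesssim\|f\|_\infty+ax^{-p}. \tag{9}
$$

Now take $\Pi=\Pi_M$ and write $\rho_M(t)=\mathbb P(W>t\mid Z=0)$. For $t<1$ this equals $1-\lfloor Mt\rfloor/(2M)$. Given $\psi_D$ and $\psi_Z$ with $\|\psi_D\|_{C^\alpha}+\|\psi_Z\|_{C^\gamma}\lesssim\epsilon$, set
$$
\delta_D(t)=-\log\Big(1-\int_0^t\psi_D\Big),\qquad\delta_Z(t)=\log\Big(1-\int_0^t\psi_Z\Big),\qquad b=\delta'. \tag{10}
$$
The Hölder norms of $b_D$ and $b_Z$ are $O(\epsilon)$, and $\delta_D(1)\ge\int_0^1\psi_D$. With $f=b_D$,
$$
\frac{F_0(t)}{F_1(t)}=\mathbb E\{e^{-\delta_D(W\wedge t)}\mid Z=0\}=1-\int_0^t\rho_M\psi_D .
$$
By (8), $\int_0^tu=\log(1-\int_0^t\psi_Z)-\log(1-\int_0^t\rho_M\psi_D)$. Differentiating gives
$$
\int_0^1u^2\lesssim\int_0^1(\psi_Z-\rho_M\psi_D)^2.
$$
We apply Lemma 5(b) to three choices.

*Between visits.* Take $\psi_D(t)=\epsilon M^{-\bar s}\sum_{j=0}^{M-1}\varphi_0(Mt-j)$ and $\psi_Z=\rho_M\psi_D$. The function $\rho_M$ is constant on each bump, so by (9) both have $C^{\bar s}$ norm $O(\epsilon)$. Here $u=0$, and hence $\mathcal R_n(\mathcal P_M)\gtrsim M^{-\bar s}$.

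*Dense visits.* Let $r=\min(1,Mn^{-1/2})$. Take $\psi_D=\epsilon r$ and $\psi_Z(t)=\epsilon r(1-t/2)$. Then $|\psi_Z-\rho_M\psi_D|\le\epsilon r/M$, so $n\int u^2\lesssim\epsilon^2$. Hence $\mathcal R_n(\mathcal P_M)\gtrsim r$.

*Smoothed jumps.* If $M>n^{1/(2s)}$, the middle term of $r_{n,M}$ is at most $Mn^{-1/2}$ and nothing remains to prove. Otherwise put $h=(nM)^{-1/(2s+1)}\le1/M$ and $r=\min(1,Mh^s)$. Extend $\rho_M$ by its endpoint values outside $[0,1]$, and take
$$
(\psi_D,\psi_Z)=\begin{cases}\epsilon r\,(1,\ \omega_h*\rho_M),&\alpha\ge\gamma,\\ \epsilon r\,(\omega_h*(1/\rho_M),\ 1),&\alpha<\gamma.\end{cases}
$$
For $j\ge1$, the $j$th derivative of either convolution is $O(M^{-1}h^{-j})$. By (9), the nonconstant component has $C^s$ norm $O(\epsilon)$.

The difference $\psi_Z-\rho_M\psi_D$ is $O(\epsilon r/M)$ and vanishes outside a set of length $2Mh$. Thus $n\int u^2\lesssim\epsilon^2nMh^{2s+1}=\epsilon^2$, and $\mathcal R_n(\mathcal P_M)\gtrsim r$.

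These three bounds and Theorem 1 give $\mathcal R_n(\mathcal P_M)\asymp r_{n,M}$. Since $s\ge1$, the middle term of $r_{n,M}$ is at most $(Mn^{-1/2})^{(s+1)/(2s+1)}$. The consistency criterion follows. ∎

### B.3 Proof of Theorem 3

Every admissible mechanism leaves many short intervals with little switching. We perturb the smoother effect on those intervals and let the rougher effect cancel most of the perturbation.

**Step 1.** Put
$$
N=\lceil n^{s/(2\alpha\gamma+\alpha+\gamma+1)}\rceil,\qquad r=N^{-\bar s},\qquad h=\tfrac18N^{-(\bar s+1)/s}\le\frac1{8N}.
$$
Then
$$
rN^{-1}h^{-s}=8^s,\qquad nr^2h/N\le nN^{-(2s\bar s+s+\bar s+1)/s}\le1. \tag{11}
$$
Call the cell $I_j=(j/N,(j+1)/N]$ *quiet* if $\Lambda(I_j)\le2(L+1)/N$. At least half of the $N$ cells are quiet. Define
$$
\varphi(t)=\epsilon r\sum_{j:\ I_j\text{ quiet}}\varphi_0(Nt-j).
$$
Then $\|\varphi\|_{C^{\bar s}}\lesssim\epsilon$ and $\int_0^1\varphi\gtrsim\epsilon r$. For $t$ in the support of $\varphi$, the interval $[t-h,t+h]$ lies in a quiet cell.

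**Step 2.** Suppose that $\|f\|_\infty\lesssim1$ and $|f(v)-f(t)|\lesssim\Lambda((t,v])$ for $t<v$. We claim that
$$
\|\varphi\cdot(\omega_h*f)\|_{C^s}\lesssim\epsilon,\qquad n\int_0^1\varphi^2(f-\omega_h*f)^2\lesssim\epsilon^2. \tag{12}
$$
On each cell, let $\bar f$ equal the value of $f$ at the midpoint. On quiet cells, $|f-\bar f|\lesssim1/N$.

The $j$th derivative of $\varphi\bar f$ is $O(\epsilon rN^j)$. By the Leibniz rule and $N\le1/h$, the $j$th derivative of $\varphi\cdot\{\omega_h*(f-\bar f)\}$ is $O(\epsilon rN^{-1}h^{-j})$. Applying (9) to the two pieces and using (11) proves the first claim.

On the support of $\varphi$,
$$
|f-\omega_h*f|(t)\lesssim\Lambda([t-h,t+h])\lesssim1/N.
$$
Fubini's theorem gives $\int\Lambda([t-h,t+h])\,dt\le2h(L+1)$. The integral in (12) is therefore $O(\epsilon^2r^2h/N)$, and (11) proves the second claim.

**Step 3.** If $\alpha\ge\gamma$, take
$$
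b_D=\varphi,\qquad f=\rho[\varphi],\qquad b_Z=-\varphi\cdot(\omega_h*f).
$$
Then $u=\varphi\,(f-\omega_h*f)$.

If $\alpha<\gamma$, take $b_Z=-\varphi$. Consider the map $g\mapsto\varphi\cdot\{\omega_h*(1/\rho[g])\}$ on the continuous functions with $\|g\|_\infty\le\kappa$. By Lemma 5(a), $\rho[g]\ge\kappa$ on this ball. The values of the map therefore have norm at most $\|\varphi\|_\infty/\kappa$, and its Lipschitz constant is at most $\|\varphi\|_\infty/\kappa^2$. For small $\epsilon$ it is a contraction of the ball. Let $b_D$ be its fixed point, and let $f=1/\rho[b_D]\ge1$. Then
$$
b_D=\varphi\cdot(\omega_h*f)\ge\varphi,\qquad u=\rho[b_D]\,\varphi\,(\omega_h*f-f).
$$

In both cases Lemma 5(a) shows that (12) applies to $f$. For small $\epsilon$, the conditions of Lemma 5(b) hold. Hence
$$
\mathcal R_n\{\mathcal P(\Pi)\}\ge\tfrac18\int_0^1\varphi\gtrsim N^{-\bar s}\gtrsim n^{-\alpha\gamma/(2\alpha\gamma+\alpha+\gamma+1)}.
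$$

**Step 4.** In any model in $\mathcal P(\Pi_M)$, the bound $|\nu|\le L$ gives
$$
|\Delta\rho(t_m)|=\mathbb P(W=t_m\mid Z=0,T^0\ge t_m)\ge e^{-2L}/(2M).
$$
Theorem 1 therefore applies with $\min(\kappa,e^{-2L}/2)$ in place of $\kappa$. At $M=N$, the first two terms of $r_{n,M}$ have the claimed order. The third is of no larger order, because $s(2\bar s+2)\le2s\bar s+s+\bar s+1$. ∎

### B.4 Proof of Theorem 4

We construct confounding that exactly hides the steps of $\rho_M$. Use the mechanism $\Pi_M$, and set $x=\lfloor M/2\rfloor/M\in[1/3,1/2]$ and $\ell=\lceil\bar s\rceil$. Define $\delta$ and $b$ by (10), with
$$
\psi_D(t)=\epsilon(t-x)_+^{\ell},\qquad\psi_Z(t)=(1-t/2)\psi_D(t).
$$
Then $b$ satisfies Assumption 4 and $\delta_D(1)\gtrsim\epsilon$. Put
$$
\chi(W)=1-\frac2x\mathbb 1(W\le x),\qquad
\eta(t)=\frac{\int_0^t\psi_Z}{\int_0^t\rho_M\psi_D}-1\quad(t>x),
$$
with $\eta=0$ on $[0,x]$. We have $\mathbb E(\chi\mid Z=0)=0$. Also, $\chi=1$ if $W>x$, and $-5\le\chi\le-3$ otherwise.

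**Step 1.** We bound $\eta$. For $t>x$, let $q(t)=1-t/2-\rho_M(t)$ and $a(t)=\min(1/M,\,t-x)$. Since $x$ is a visit, $-a/2\le q\le0$. Since $\rho_M\ge1/2$, it follows that $-a\le\eta\le0$. Moreover,
$$
\eta'=G\,(q-\eta\rho_M),\qquad G(t)=\frac{\psi_D(t)}{\int_0^t\rho_M\psi_D}\le\frac{2(\ell+1)}{t-x}.
$$
Thus $|\eta'|\le2(\ell+1)$.

On the first cell of length $1/M$ after $x$, the function $\eta$ is linear. On the $j$th cell, for $j\ge2$, the function $G$ is continuous and satisfies $G\lesssim M/j$ and $|G'|\lesssim(M/j)^2$. The size and the variation of $q-\eta\rho_M$ there are $O(1/M)$, including the jump at the left endpoint. That cell therefore contributes $O(1/j)$ to the variation of $\eta'$. Summing gives $\mathcal V(\eta')\lesssim\log M$.

**Step 2.** In both models let $C=\infty$ and
$$
\mathbb P(T>t\mid Z,\bar D)=e^{-Lt}\{1+(1-Z)\eta(t)\chi(W)\},\qquad t\le1.
$$
The corresponding hazard is $L+\nu_0$, where $\nu_0=-(1-Z)\eta'\chi/(1+\eta\chi)$. By Step 1, $1+\eta\chi\ge1/2$, $|\nu_0|\le10(\ell+1)\le L-1$ and $\mathcal V(\nu_0)\lesssim\log M$.

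In the first model, both effects are zero and $T^0=T$. In the second, the effects are $\delta$, and $T^0$ has hazard $L+\nu_0-Db_D-Zb_Z$. All hazards equal $1$ after time $1$. For small $\epsilon$, both models have nonnegative hazards and satisfy (1), Assumptions 3 and 4, and the relaxed Assumption 5. Their observed laws agree by construction.

**Step 3.** Assumption 2 holds in the first model because $\chi$ has mean zero. In the second,
$$
\begin{aligned}
\mathbb P(T^0>t\mid Z=0)&=e^{-Lt+\delta_D(t)}\,\mathbb E\Big[\{1+\eta(t)\chi\}\Big(1-\int_0^{W\wedge t}\psi_D\Big)\Bigm|Z=0\Big]\\
&=e^{-Lt+\delta_D(t)}\Big[1-\{1+\eta(t)\}\int_0^t\rho_M\psi_D\Big]\\
&=e^{-Lt+\delta_D(t)+\delta_Z(t)}=\mathbb P(T^0>t\mid Z=1).
\end{aligned}
$$
The second equality uses that $\chi=1$ whenever the inner integral is nonzero.

Finally, $\rho=(1+\eta)\rho_M$ in the first model, so $\rho\ge1/4$ and $|\Delta\rho(t_m)|\ge1/(4M)$. In the second model, $\rho$ is multiplied by the continuous factor $e^{-\delta_D-\delta_Z}=1+O(\epsilon)$. Since $\kappa\le1/5$, Assumptions 1 and 6 hold in both. ∎

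## Appendix C Compatibility of the Constructed Models

We prove Lemma 5, which includes checking that the perturbations in B.2 and B.3 define valid models.

(a) Differentiate either ratio in $\rho[\cdot](t)$ along the segment from $\tilde f$ to $f$. The derivative is the covariance of $D(t)$ and $\int_0^tD(f-\tilde f)$ under a tilted law. Its absolute value is at most $\|f-\tilde f\|_\infty/2$, which gives the first claim. For the second claim, each $F_z$ is Lipschitz and bounded below. Each numerator changes over $(t,v]$ by at most a constant times $v-t$ plus a constant times the probability of a switch in $(t,v]$.

(b) Give $(Z,\bar D)$ the law $\Pi$ and let $C=\infty$. Under $P_0$, both effects are zero, and $T=T^0$ is standard exponential and independent of $(Z,\bar D)$. Clearly $P_0\in\mathcal P(\Pi)$.

Under $P_1$, the hazard effects are $(b_D,b_Z)$. Given $(Z,\bar D)$, let the hazards on $[0,1]$ be
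$$
1+Zu\ \text{ for }T,\qquad 1+\nu\ \text{ for }T^0,\qquad\text{where }\nu=-b_D\,(D-Z\rho[b_D]).
$$
Both hazards equal $1$ after time $1$. For small $\epsilon_0$ they are positive. Their difference is $Db_D+Zb_Z$, so (1) holds. By (8),
$$
P_1(T^0>t\mid Z=z)=e^{-t}F_z(t)\{F_0(t)/F_1(t)\}^z=e^{-t}F_0(t),
$$
so Assumption 2 holds.

The function $\rho$ of Assumption 1 equals $\rho[b_D]\ge2\kappa-\epsilon_0\ge\kappa$. Since $\alpha\ge1$, part (a) gives $\|\nu\|_\infty+\mathcal V(\nu)\lesssim\epsilon_0$. Hence $P_1\in\mathcal P(\Pi)$. If $\Pi=\Pi_M$, then in both models $|\Delta\rho(t_m)|\ge e^{-\epsilon_0}/(2M)\ge\kappa/M$, so both belong to $\mathcal P_M$.

For small $\epsilon_0$ we have $|u|\le1/2$. The Kullback–Leibler divergence between the two laws of one observation, with the whole of $\bar D$ included, is
$$
\frac12\int_0^1e^{-t}\{u-\log(1+u)\}\,dt\le\int_0^1u^2\le\frac1n .
$$
By Pinsker's inequality, the two laws of the sample are within total variation distance $2^{-1/2}$. Le Cam's two-point argument (Tsybakov 2009, Chapter 2) gives, for any estimator,
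$$
\mathbb E_0|\tilde B|+\mathbb E_1\Big|\tilde B-\int_0^1b_D\Big|\ge(1-2^{-1/2})\Big|\int_0^1b_D\Big|.
$$
One of the two risks is therefore at least $|\int_0^1b_D|/8$. ∎
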